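# Sharp conditions for an empirical-process central limit theorem under bounds on the design effect

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lumley proposed that a bound on design effects carries Ossiander's bracketing central limit theorem over to complex samples. We show that this is false in general and determine when it is true. We assume that the survey variables are independent, and independent of selection, given the design variables; that inclusion probabilities are at least a constant times the sampling fraction; that design effects are uniformly bounded for functions of the design variables; and that finite-dimensional Gaussian limits exist. Let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations between the survey and design variables. The uniform central limit theorem holds for all such designs and all classes with finite bracketing entropy integral if and only if $\sum_{k\le m}\rho_k^2=O(\log m)$. It holds for all such designs and all countable Donsker classes if and only if $\sum_k\rho_k^2/\log(k+1)<\infty$. The sampling fraction may tend to zero, and the population may be clustered.

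**Keywords and phrases:** Donsker theorem, survey sampling, design effect, bracketing entropy, canonical correlation.

## 1. Introduction

Many methods for analysing survey data are justified by a uniform central limit theorem for the weighted empirical process. A survey usually supplies only first- and second-order inclusion probabilities, so it matters whether second moments of the design are enough for such a theorem.

Existing results ask for more. Breslow and Wellner [3] treat stratified random sampling, and Bertail et al. [1] treat Poisson sampling and designs close to rejective sampling. Boistard et al. [2] obtain the one-dimensional distribution function from bounds on correlations up to order four. Han and Wellner [6] stated a theorem for all Donsker classes and very general designs. Popov [14] gave a counterexample and restored the conclusion for conditionally subgaussian designs. Han [5] restored it under a bound on how well half of the inclusion indicators predict another one. Both corrections assume an iid population and inclusion probabilities bounded away from zero.

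Lumley [11, Theorem 3] stated a bracketing theorem in which dependence is controlled only by the design effect, the variance of a weighted mean relative to its variance under iid sampling. His proof applies this ratio to the second moment of a supremum, although the assumption concerns one function at a time. Theorem 4 below shows that the statement itself fails, even for a bounded class and design effects tending uniformly to one. The counterexamples in [5, 14] do not address this question, as their design effects are unbounded.

In this note we find exactly when a design-effect bound is enough. The answer depends on the canonical correlations between the survey variable and the design variables. One threshold governs bracketing classes, and a strictly stronger one governs all Donsker classes. Both are met when Pearson's mean-square contingency is finite, as in Gaussian random-effects models. Unlike Lumley, we bound the relative weights, and we bound design effects for functions of the design variables; a remark after the proofs shows that the second change is needed. We do not need his fourth moment on the envelope.

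Section 2 has the results and proofs. Section 3 checks the assumptions in examples and compares them with those of [5, 14].

## 2. Theorem and Proofs

Fix the law of a pair $(X,Z)$ in standard Borel spaces, with marginals $P$ and $Q$, and let $K(z,\cdot)$ be the law of $X$ given $Z=z$. Here $X$ is the survey variable, and $Z$ contains the design variables and any latent effects shared between units.

A population has $N=N_n$ units, where $n\to\infty$ is the nominal sample size. The variables $Z_1,\dots,Z_N$ each have law $Q$ and may be dependent. The inclusion indicators $\xi_i$ have any joint law given $\mathbf Z=(Z_1,\dots,Z_N)$, and $\pi_i=E[\xi_i\mid\mathbf Z]$. Given the $\sigma$-field $\mathcal D$ generated by $\mathbf Z$ and the $\xi_i$, the $X_i$ are independent with laws $K(Z_i,\cdot)$. This includes the iid populations of [5, 6, 14].

Put $a_i=n\xi_i/(N\pi_i)$ and $M=n^{-1}\sum_i a_i$, so that $E[a_i\mid\mathbf Z]=n/N$ and $EM=1$. The Horvitz–Thompson process of [11] and its counterpart for the design variables are

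$$\mathbb G_n^\pi f=\frac1{\sqrt n}\sum_{i=1}^N a_i\{f(X_i)-Pf\},\qquad \mathbb Wg=\frac1{\sqrt n}\sum_{i=1}^N a_i\,g(Z_i),$$

for $f\in L_2(P)$ and $g\in L_2^0(Q)$, the mean-zero subspace of $L_2(Q)$. The design effect for $f$ is $E(\mathbb G_n^\pi f)^2/\operatorname{var}_Pf$, and similarly for functions of $(X,Z)$. We use three assumptions, with constants independent of $n$.

**Assumption I** The inclusion probabilities satisfy $\pi_i\ge n/(AN)$, so that $a_i\le A$.

**Assumption B** Design effects are bounded: $E(\mathbb Wg)^2\le\Delta\|g\|_2^2$ for all $g\in L_2^0(Q)$.

**Assumption D** The finite-dimensional distributions of $\mathbb G_n^\pi$ on $\mathcal F$ have mean-zero Gaussian limits.

Define the contraction $T:L_2(P)\to L_2^0(Q)$ by $Tf=Kf-Pf$, where $Kf(z)=E[f(X)\mid Z=z]$. As in [14], we separate a design part from a residual part:

$$\mathbb G_n^\pi f=\mathbb W(Tf)+\frac1{\sqrt n}\sum_i a_i\{f(X_i)-Kf(Z_i)\}.\tag{1}$$

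Under I and B, this bounds the design effect for every $f\in L_2(P)$ by $A+\Delta$.

The canonical correlations [9] are
$$\rho_k=\sup_{\dim U=k}\ \min_{f\in U,\ \|f\|_2=1}\|Tf\|_2,$$
where $U$ ranges over subspaces of $L_2(P)$, and $\rho_k=0$ if there is no such subspace. They decrease to zero exactly when $T$ is compact, and are then its singular values. Write

$$\Lambda(m)=\sum_{k\le m}\rho_k^2,\qquad S=\sum_{k\ge1}\frac{\rho_k^2}{\log(k+1)}.$$

By Ky Fan's principle, $\Lambda(m)$ is the supremum of $\sum_k\|Te_k\|_2^2$ over orthonormal systems of at most $m$ functions. Also $m\rho_m^2\le\Lambda(m)\le S\log(m+1)$.

We follow the notation of van der Vaart and Wellner [15]. Thus $\mathbb G_n$ is the iid empirical process, $\|\cdot\|_{\mathcal F}$ is the supremum over $\mathcal F$, and $\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ \operatorname{var}_P(f-g)<\delta^2\}$. The bracketing entropy integral is $\int_0^1\sqrt{\log N_{[\,]}(\epsilon,\mathcal F,L_2(P))}\,d\epsilon$. Classes are countable subsets of $L_2(P)$ with $\sup_f|f(x)-Pf|<\infty$ for each $x$. The bracketing results also hold for uncountable classes, with outer expectations. Constants in $\lesssim$ depend at most on $A$ and $\Delta$ unless stated otherwise.

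We need two standard results.

**Proposition 1** ([15, Lemmas 2.2.9 and 2.2.10]; [10, Theorem 6.20]). *Let $U_i$ be finitely many independent processes indexed by a countable set $\mathcal H$, with $\|U_i\|_{\mathcal H}\le b$.*

*(i) If $\mathcal H$ has $m$ elements, the $U_i$ are centred, and $\sum_i\operatorname{var}U_i(h)\le v$ for all $h$, then $E\|\sum U_i\|_{\mathcal H}\lesssim\sqrt{v\log 2m}+b\log2m$.*

*(ii) In general, $(E\|\sum U_i\|_{\mathcal H}^2)^{1/2}\lesssim E\|\sum U_i\|_{\mathcal H}+b$.* □

Part (ii) is usually stated for centred processes; the general case follows by subtracting the means.

**Proposition 2** ([15, Corollaries 2.3.12 and 2.3.13]). *A $P$-Donsker class is totally bounded in the standard deviation semimetric, and satisfies*
$$\lim_{\delta\to0}\limsup_nE\|\mathbb G_n\|_{\mathcal F_\delta}=0,\qquad \lim_{t\to\infty}t^2P\Big(\sup_f|f-Pf|>t\Big)=0.\qquad\square$$

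Our main result and its converse are as follows.

**Theorem 3.** *Under Assumptions I and B, $\mathbb G_n^\pi$ is asymptotically tight in $\ell^\infty(\mathcal F)$ in each of these cases:*

*(a) $\Lambda(m)=O(\log m)$ and $\mathcal F$ has finite bracketing entropy integral;*

*(b) $S<\infty$ and $\mathcal F$ is $P$-Donsker.*

*If D also holds, $\mathbb G_n^\pi$ converges weakly to a tight mean-zero Gaussian process.*

**Theorem 4.** *Let the pairs $(X_i,Z_i)$ be iid, and fix any population sizes $N_n\ge2n$. Suppose that either (a) $\Lambda(m)$ is not $O(\log m)$, or (b) $S=\infty$. Then there is a class $\mathcal F$ with square-integrable envelope, which has finite bracketing entropy integral in case (a) and is $P$-Donsker in case (b), and there are designs such that*

1. *$\pi_i=n/N$, and the design effects of all square-integrable functions of $(X,Z)$ tend uniformly to $1$;*
2. *the finite-dimensional distributions of $\mathbb G_n^\pi$ converge to those of the $P$-Brownian bridge;*
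3. *$\|\mathbb G_n^\pi\|_{\mathcal F}\to\infty$ in probability.*

*If $X=Z$ is uniform on $[0,1]$, the class in (a) can be taken uniformly bounded.*

The last sentence contradicts Theorem 3 of [11]. The last sentence of our Theorem 3 follows from tightness by [15, Theorem 1.5.4], so only tightness needs proof.

### Proof of Theorem 3(a)

Put $H(m)=\log2m+\Lambda(m)$.

**Lemma 5.** *Assume I and B. If $\mathcal H$ has at most $m$ elements, each with $\|h\|_2\le\sigma$ and $|h|\le b$, then*
$$E\|\mathbb G_n^\pi\|_{\mathcal H}\lesssim\sigma\sqrt{H(m)}+b\log(2m)/\sqrt n .$$

*Proof.* Let $(e_k)$ be an orthonormal basis of the span of $\mathcal H$. By Cauchy–Schwarz and B,

$$E\max_h\mathbb W(Th)^2\le\sigma^2\sum_kE\,\mathbb W(Te_k)^2\le\Delta\sigma^2\Lambda(m).\tag{2}$$

This handles the first term of (1). Given $\mathcal D$, the second term is a sum of independent centred variables bounded by $2Ab/\sqrt n$, with variance at most

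$$v=\max_h\frac An\sum_ia_iK(h^2)(Z_i)=A\max_h\big\{M\,Ph^2+n^{-1/2}\mathbb W(T(h^2))\big\}.$$

Since $\|h^2\|_2\le b\sigma$, applying (2) to the squares gives $Ev\lesssim\sigma^2+b\sigma\sqrt{\Lambda(m)/n}$. Now use Proposition 1(i) conditionally, Jensen's inequality, and
$$\big\{b\sigma\sqrt{\Lambda(m)/n}\,\log 2m\big\}^{1/2}\le\sigma\sqrt{\Lambda(m)}+b\log(2m)/\sqrt n.\qquad\square$$

The next lemma runs Ossiander's adaptive truncation [12], as presented in [15, Section 2.5.2], with this inequality in place of Bernstein's.

**Lemma 6.** *Assume I and B. Suppose $\mathcal F$ has nested partitions into $m_q$ cells, $q\ge1$. Suppose each cell $C$ at level $q$ has a measurable function $D_C$ with $\|D_C\|_2\le2^{-q}$ and $|f-g|\le D_C$ for all $f,g\in C$. If $\sum_q2^{-q}\sqrt{H(m_q)}<\infty$, then $\mathbb G_n^\pi$ is asymptotically tight.*

*Proof.* By taking minima, we may assume that $D_C$ decreases along nested cells. Choose a representative of each cell. Write $f_q$ and $D_q$ for the representative and the bound of the level-$q$ cell containing $f$. Put $H_q=H(m_q)$ and $b_q=\sqrt n\,2^{-q}/\sqrt{H_{q+1}}$.

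Fix $q_0$, and take $q_1>q_0$ with $\sqrt n\,2^{-q_1}\le2^{-q_0}$. Let $\tau(x)$ be the first $q\in[q_0,q_1)$ with $D_q(x)>b_q$, or $q_1$ if there is none. Then

$$f-f_{q_0}=\sum_{q=q_0+1}^{q_1}(f_q-f_{q-1})1\{\tau\ge q\}+\sum_{q=q_0}^{q_1}(f-f_q)1\{\tau=q\}.$$

The indicators at level $q$ depend on $f$ only through its level-$q$ cell. So the $q$th term of the first sum ranges over at most $m_q$ functions, bounded by $b_{q-1}$ and of norm at most $2^{-q+1}$. By Lemma 5 its contribution to $E\sup_f|\mathbb G_n^\pi(f-f_{q_0})|$ is $\lesssim2^{-q}\sqrt{H_q}$.

The $q$th term $h$ of the second sum satisfies $|h|\le k_q:=D_q1\{\tau=q\}$. The weights are nonnegative, so

$$|\mathbb G_n^\pi h|\le n^{-1/2}\sum_ia_i\{k_q(X_i)+Pk_q\}=\mathbb G_n^\pi k_q+2\sqrt n\,M\,Pk_q.\tag{3}$$

For $q>q_0$ there are at most $m_q$ functions $k_q$, each bounded by $b_{q-1}$, and Lemma 5 again gives $\lesssim 2^{-q}\sqrt{H_q}$ for the first term on the right. For the second term, $\sqrt nPk_q\le\sqrt n\,4^{-q}/b_q=2^{-q}\sqrt{H_{q+1}}$ if $q<q_1$, and $\sqrt nPk_{q_1}\le2^{-q_0}$.

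For $q=q_0$, sum the middle expression of (3) over the cells. The expectation is at most
$$2(\sqrt n/b_{q_0})\sum_CP\big[D_C^2\,1\{D_C>b_{q_0}\}\big],$$
which tends to zero because $\sqrt n/b_{q_0}$ does not depend on $n$. Altogether,

$$\limsup_nE\sup_f|\mathbb G_n^\pi(f-f_{q_0})|\lesssim\sum_{q\ge q_0}2^{-q}\sqrt{H_q}.$$

The right side vanishes as $q_0\to\infty$, and each $\mathbb G_n^\pi f$ has bounded variance. Tightness follows from [15, Theorem 1.5.6]. □

For part (a), turn a minimal cover by $2^{-r}$-brackets into a partition, and take the common refinement over $r\le q$. Then $\log m_q\le\sum_{r\le q}\log N_{[\,]}(2^{-r},\mathcal F,L_2(P))$, so $\sum_q2^{-q}\sqrt{\log2m_q}<\infty$. Since $H(m)=O(\log 2m)$, Lemma 6 applies. □

### Proof of Theorem 3(b)

We compare a Poissonized version of the sample with an iid one, using the second-moment method for mixtures [8]. A related comparison, for permutation mixtures, is in [7].

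As $S<\infty$, the operator $T$ is compact. Write $Tf=\sum_k\rho_k\langle f,e_k\rangle u_k$ with $(e_k)$ and $(u_k)$ orthonormal, and put $W_k=\mathbb Wu_k$. For $L\ge1$ define

$$\Omega_L=\Big\{M\le L,\ \sum_k\frac{\rho_k^2W_k^2}{\log(k+1)}\le\frac L{10}\Big\}.$$

By Markov's inequality, $\Pr(\Omega_L^c)\le(1+10\Delta S)/L$. On $\Omega_L$ define the measures

$$\mu_1=\sum_ia_iK(Z_i,\cdot),\qquad\mu=\mu_1+n(L-M)P .$$

Given $\mathcal D$, let $Y$ be a Poisson process with intensity $\mu$. Let $Y_0$ be a Poisson process with intensity $nLP$. The measure $\mu_1$ need not be absolutely continuous with respect to $P$.

**Lemma 7.** *Assume B and $S<\infty$. There is a constant $C_0$, depending only on $\Delta$ and $S$, such that every nonnegative measurable functional $\phi$ satisfies*
$$E[\phi(Y)1_{\Omega_L}]\le C_0\{E\phi(Y_0)^2\}^{1/2}.$$

*Proof.* First let $\phi$ depend only on the counts in a finite partition $(C_s)$. Cells with $P(C_s)=0$ almost surely have $\mu(C_s)=0$, and can be ignored. The functions $\chi_s=1_{C_s}/\sqrt{P(C_s)}$ are orthonormal, and
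$$\mu(C_s)-nLP(C_s)=\sqrt{nP(C_s)}\;\mathbb W(T\chi_s).$$

Let $\ell_\mu$ be the likelihood ratio of the counts under intensity $\mu$ relative to $nLP$. Use primes for an independent copy of the design variables and indicators. For Poisson counts,

$$E_{Y_0}[\ell_\mu\ell_{\mu'}]=e^{\Gamma/L},\qquad\Gamma=\sum_s\mathbb W(T\chi_s)\,\mathbb W'(T\chi_s).$$

By Cauchy–Schwarz and Fubini, it suffices to show that $E[e^{\Gamma/L}1_{\Omega_L\cap\Omega_L'}]\le C_0^2$.

Let $\Pi$ be the projection onto the span of the $\chi_s$, and put $c_{kl}=\langle\Pi e_k,e_l\rangle$. This matrix is symmetric and $\sum_lc_{kl}^2\le1$. By B, $\Gamma$ is the mean-square limit of

$$\Gamma_m=\sum_{k,l\le m}\rho_k\rho_lc_{kl}W_kW_l'=\Big\langle\Pi\sum_{k\le m}\rho_kW_ke_k,\ \sum_{l\le m}\rho_lW_l'e_l\Big\rangle .$$

On $\Omega_L\cap\Omega_L'$, Cauchy–Schwarz gives $|\Gamma_m|\le(L/10)\log(m+1)$.

Applying B to each of the two independent copies gives $E(\sum t_{kl}W_kW_l')^2\le\Delta^2\sum t_{kl}^2$ for any coefficients $t_{kl}$. If $\max(k,l)>m$, then $\rho_k^2\rho_l^2\le\rho_{m+1}^{1/2}(\rho_k^3+\rho_l^3)/2$. Since $\rho_k^2\le S\log(k+1)/k$, we obtain for all $m\ge0$

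$$E(\Gamma-\Gamma_m)^2\le\Delta^2\rho_{m+1}^{1/2}\sum_k\rho_k^3\le C(m+1)^{-1/5},$$

where $C$ depends only on $\Delta$ and $S$. By Chebyshev's inequality and $L\ge1$,

$$\Pr\big(e^{\Gamma/L}1_{\Omega_L\cap\Omega_L'}>e\,(m+1)^{1/10}\big)\le C(m+1)^{-1/5}.$$

The tail at $t$ is therefore $O(t^{-2})$. So the expectation is bounded, uniformly in $n$, $L$ and the partition.

Finally, take increasing finite partitions that generate the Borel sets. Their counts generate the $\sigma$-field on finite point measures. Functions of these counts are thus dense in $L_2$ of the sum of the two measures being compared. The inequality extends to bounded $\phi$, and then to all $\phi\ge0$ by monotone convergence. □

Let $\mathcal H=\{h-Ph:h\in\mathcal F_\delta\}$, with envelope $F=2\sup_f|f-Pf|$. For a signed measure $y$, write $\|y\|=\sup_{h\in\mathcal H}|\int h\,dy|$.

We pass from the sample to $Y$ by a version of Le Cam's Poissonization argument. Work conditionally on $\mathcal D$, on $\Omega_L$. Realize $Y=Y_1+Y_2$ as a sum of independent Poisson processes with intensities $\mu_1$ and $n(L-M)P$. Here $Y_1$ has a Poisson$(a_i)$ number of independent points from $K(Z_i,\cdot)$ for each $i$, the first of which, if present, is $X_i$. With $p_i=1-e^{-a_i}$,

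$$E[Y_1\mid\mathcal D,X_1,\dots,X_N]=\mu_1+\sum_ip_i\{\delta_{X_i}-K(Z_i,\cdot)\}.$$

Jensen's inequality gives $\|\mu_1\|\le E[\|Y_1\|\mid\mathcal D]$, and bounds the expected norm of the last sum by $2E[\|Y_1\|\mid\mathcal D]$.

Now $a_i\le(1+A)p_i$. Shrinking nonnegative coefficients of independent centred summands does not increase the expected norm, by convexity and Jensen's inequality. Also $Y_2$ has mean zero on $\mathcal H$. Hence

$$\sqrt n\,E\big[\|\mathbb G_n^\pi\|_{\mathcal F_\delta}\mid\mathcal D\big]\le(3+2A)\,E[\|Y_1\|\mid\mathcal D]\le(3+2A)\,E[\|Y\|\mid\mathcal D].\tag{4}$$

Proposition 2 implies $tP[F1\{F>t\}]\to0$ as $t\to\infty$. We can therefore choose $t_n=o(\sqrt n)$ such that $r_n:=nP[F1\{F>t_n\}]=o(\sqrt n)$. Let $\phi(y)$ be the norm of the restriction of $y$ to $\{F\le t_n\}$. Then

$$E[\|Y\|1_{\Omega_L}]\le E[\phi(Y)1_{\Omega_L}]+(1+L)r_n.\tag{5}$$

Let $\omega(m)=\sqrt m\,E\|\mathbb G_m\|_{\mathcal F_\delta}$. This sequence is nondecreasing and subadditive, so $\omega(m)\le(1+m/n)\omega(n)$. Given that $Y_0$ has $m$ points, they are iid from $P$. Proposition 1(ii) then bounds the root mean square of $\phi(Y_0)$ by a constant times $\omega(m)+mr_n/n+t_n$. Averaging over the Poisson$(nL)$ number of points,

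$$\{E\phi(Y_0)^2\}^{1/2}\lesssim L\{\omega(n)+r_n\}+t_n .$$

Combining this with (4), (5) and Lemma 7 gives

$$\limsup_n\Pr\big(\|\mathbb G_n^\pi\|_{\mathcal F_\delta}>\epsilon\big)\lesssim\frac{1+10\Delta S}{L}+\frac{C_0L}{\epsilon}\limsup_nE\|\mathbb G_n\|_{\mathcal F_\delta}.$$

Let $\delta\to0$ and then $L\to\infty$. By Proposition 2, $\mathbb G_n^\pi$ is asymptotically equicontinuous on a totally bounded index set. It is therefore asymptotically tight [15, Theorem 1.5.7]. □

### Proof of Theorem 4

The designs tilt the inclusion probabilities by a random function of $Z$. The counterexamples in [5, 14] use one direction and a random sign. We spread the tilt over many directions, so that no fixed function detects it.

**Lemma 8.** *Let $\mathcal F$ be bounded in $L_2(P)$. Suppose there are symmetric random elements $V_r$ of $L_2^0(Q)$, each taking finitely many values, such that as $r\to\infty$*

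$$\sup_{\|g\|_2\le1}E\langle V_r,g\rangle^2\to0,\qquad\min_{\text{values }v\text{ of }V_r}\ \sup_{f\in\mathcal F}|\langle v,Tf\rangle|\to\infty.\tag{6}$$

*Then there are designs with properties 1–3.*

*Proof.* Replace each value of $V_r$ by a bounded mean-zero function within $1/r$ of it, keeping the symmetry. This preserves (6). Let $V=V_{r(n)}$, where $r(n)\to\infty$ so slowly that $|V|\le n^{1/4}$; take $V=0$ for small $n$. Draw $V$ independently of the population, and then include units independently with probabilities

$$\frac nN\Big\{1+\frac{V(Z_i)}{\sqrt n}\Big\}.$$

These lie in $[0,1]$. By symmetry $\pi_i=n/N$, so $a_i=\xi_i$.

Let $h(X,Z)$ be centred and square integrable, and put $\bar h=E[h\mid Z]$. Given $V$, the sum $\mathbb G_n^\pi h=n^{-1/2}\sum_i\xi_ih(X_i,Z_i)$ has iid terms. Its conditional mean is $\langle V,\bar h\rangle$, and its conditional variance is

$$E\big[\{1+V(Z)/\sqrt n\}h^2\mid V\big]-\langle V,\bar h\rangle^2/N\le2\|h\|_2^2 .$$

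Thus

$$E(\mathbb G_n^\pi h)^2=\|h\|_2^2+(1-1/N)\,E\langle V,\bar h\rangle^2,\tag{7}$$

which gives property 1.

The conditional variance tends to $\|h\|_2^2$ uniformly in $V$. The Lindeberg sums are at most $2E[h^2;|h|>\epsilon\sqrt n]$, and the conditional mean tends to zero in probability. With the Cramér–Wold device, this gives property 2.

Given $V$, the second part of (6) supplies $f\in\mathcal F$ for which $\mathbb G_n^\pi f$ has conditional mean diverging in absolute value and bounded conditional variance. Chebyshev's inequality gives property 3. □

The class is built from sign functions, a device familiar from the little Grothendieck inequality [13].

**Lemma 9.** *Let $u_1,\dots,u_d\in L_2^0(Q)$ and $\lambda=\sum_k\|T^*u_k\|_2^2>0$. There are a set $\mathcal H$ of at most $d^2$ functions, with an envelope of $L_2(P)$ norm one, and a symmetric random vector $\varepsilon\in\{-1,1\}^d$ with $E\varepsilon\varepsilon^{\top}\preceq12I$, such that $V=\sum_k\varepsilon_ku_k$ always satisfies*
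$$\max_{h\in\mathcal H}|\langle V,Th\rangle|\ge\sqrt\lambda/4.$$

*Proof.* Put $v_k=T^*u_k$ and $\kappa=\sum_kv_k^2/\lambda$, so that $P\kappa=1$. For a sign vector $\varepsilon$, let $v_\varepsilon=\sum_k\varepsilon_kv_k$ and $h_\varepsilon=\sqrt\kappa\,\operatorname{sign}v_\varepsilon$. Define

$$\psi(\varepsilon)=\Big\langle\sum_k\varepsilon_ku_k,\,Th_\varepsilon\Big\rangle=P[\sqrt\kappa\,|v_\varepsilon|].$$

For uniform $\varepsilon$, Khintchine's inequality gives $E|v_\varepsilon(x)|\ge\sqrt{\lambda\kappa(x)/3}$, so $E\psi\ge\sqrt{\lambda/3}$. Also $E\psi^2\le E\|v_\varepsilon\|_2^2=\lambda$. By the Paley–Zygmund inequality, $\psi\ge\sqrt\lambda/4$ with probability at least $1/12$. Conditioning on this event gives a law with $E\varepsilon\varepsilon^\top\preceq12I$.

The matrices $\varepsilon\varepsilon^\top$ lie in an affine space of dimension $d(d-1)/2$. By Carathéodory's theorem, a law supported on at most $d^2$ points of the event has the same second moments. Let $\mathcal H$ consist of the corresponding $h_\varepsilon$, and multiply $\varepsilon$ by an independent random sign. □

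In both cases we apply Lemma 9 repeatedly to obtain $\lambda_j$, $\kappa_j$, $\mathcal H_j$ and $V^{(j)}$. We then set $\mathcal F=\bigcup_j\alpha_j\mathcal H_j$ for constants with $\sum_j\alpha_j<\infty$. The envelope $\sum_j\alpha_j\sqrt{\kappa_j}$ is square integrable, and we set all functions to zero on the null set where it is infinite.

*Case (a).* Choose $2\le d_1<d_2<\cdots$ with $\Lambda(d_j)\ge16^j\log d_j$. Take at most $d_j$ orthonormal functions $e_k$ with $\sum_k\|Te_k\|_2^2\ge\Lambda(d_j)/2$. Apply Lemma 9 to an orthonormal basis $(u_k)$ of the span of the $Te_k$. Bessel's inequality gives $\lambda_j\ge\Lambda(d_j)/2$.

Put $\alpha_j=2^{-j}/\sqrt{\log d_j}$ and $V_j=V^{(j)}/j$. The first quantity in (6) is at most $12/j^2$, and the second is at least $2^j/(4\sqrt2\,j)$. So Lemma 8 applies.

All functions with index greater than $j$ lie in one bracket of size at most $2\sum_{l>j}\alpha_l$. Covering the others by singletons uses at most $d_j^3$ more brackets. The bracketing integral is therefore $\lesssim\sum_j\alpha_j\sqrt{\log d_j}<\infty$.

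If $X=Z$ is uniform, take the $u_k$ to be Rademacher functions. Then $\kappa_j=1$, and $\mathcal F$ is uniformly bounded.

*Case (b).* The class in case (a) is Donsker by Ossiander's theorem, so we may assume $\Lambda(m)=O(\log m)$. Then $T$ is compact. Apply Lemma 9 to its singular functions $u_k$ with $2^{2^j}\le k<2^{2^{j+1}}$. Then $\lambda_j$ is the sum of $\rho_k^2$ over this block, and $S=\infty$ means that $\sum_j2^{-j}\lambda_j=\infty$.

Split the indices $j$ into consecutive finite intervals $J_r$ with $S_r:=\sum_{j\in J_r}2^{-j}\lambda_j\ge r^6$. Put $\alpha_j=2^{-j/2}/r$ for $j\in J_r$. To define $V_r$, choose $j\in J_r$ with probability $\theta_j=2^{-j}\lambda_j/S_r$, and set $V_r=V^{(j)}/(r\sqrt{\theta_j})$. The blocks are orthogonal, so

$$E\langle V_r,g\rangle^2=r^{-2}\sum_{j\in J_r}E\langle V^{(j)},g\rangle^2\le12r^{-2}\|g\|_2^2 .$$

Whichever $j$ is chosen,

$$\sup_f|\langle V_r,Tf\rangle|\ge\frac{\alpha_j\sqrt{\lambda_j}}{4r\sqrt{\theta_j}}=\frac{\sqrt{S_r}}{4r^2}\ge\frac r4 .$$

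So Lemma 8 applies, and it remains to show that $\mathcal F$ is Donsker. Let $U_j=\|\mathbb G_n\|_{\mathcal H_j}$. Symmetrization and the subgaussian maximal inequality give $EU_j\lesssim\sqrt{\log2|\mathcal H_j|}\lesssim2^{j/2}$. The Efron–Stein inequality gives $\operatorname{var}U_j\le2P\kappa_j=2$. Hence, uniformly in $n$,

$$E\sup_{j\ge J}\alpha_jU_j\lesssim\sup_{j\ge J}\alpha_j2^{j/2}+\Big(\sum_{j\ge J}\alpha_j^2\Big)^{1/2}\to0\qquad(J\to\infty).$$

Only finitely many functions have $j<J$, so $\mathcal F$ is Donsker by [15, Theorem 1.5.6]. □

**Remark:** Suppose that design effects are bounded only for functions of $X$, though for all of $L_2(P)$. Under I and D, the conclusion then holds for all bracketing classes and all designs if and only if $T$ has finite rank.

If the rank is finite, (1) gives $E\,\mathbb W(Tf)^2\le E(\mathbb G_n^\pi f)^2$. This yields B on the range of $T$, which is all that the proofs use.

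If the rank is infinite, repeat case (a) with $d_j\ge16^j\log d_j$ and with $u_k$ chosen so that the $T^*u_k$ are orthonormal. Then $\lambda_j=d_j$ and $E\langle V_j,Tf\rangle^2\le12\|f\|_2^2/j^2$. The proof of Lemma 8 still gives properties 2 and 3, and (7) gives property 1 for functions of $X$. This is why B refers to the design variables.

## 3. Assessing the assumptions

### 3.1. Examples of sufficient conditions

Conditioning on $\mathbf Z$ shows that B holds with $\Delta=\Delta_1+\Delta_2$ if, for all real $y_i$ and all $g\in L_2^0(Q)$,

$$\operatorname{var}\Big[\sum_i\frac{\xi_iy_i}{\pi_i}\,\Big|\,\mathbf Z\Big]\le\Delta_1\frac Nn\sum_iy_i^2,\qquad\operatorname{var}\sum_ig(Z_i)\le\Delta_2\frac{N^2}n\|g\|_2^2 .$$

The second inequality holds with $\Delta_2=n/N$ for an iid population. It holds with $\Delta_2=C$ for independent clusters of size at most $CN/n$.

For the first, bound the covariance matrix by its absolute row sums. Under I this gives:

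- $\Delta_1=A$ for pairwise independent indicators;
- $\Delta_1=2A$ for fixed-size designs with $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$;
- $\Delta_1=A+CA^2$ if $|\pi_{ij}-\pi_i\pi_j|\le Cn/N^2$ for $i\ne j$, which is condition (C2) of [2].

Suppose instead that clusters are drawn by a design of either of the first two kinds, and at most $m$ units are subsampled independently in each. Cauchy–Schwarz within clusters then gives $\Delta_1=3mA$. Assumption D must be checked separately, since low-order inclusion probabilities do not determine asymptotic normality [4].

The sum $\sum_k\rho_k^2$ is Pearson's mean-square contingency [9], and when it is finite Theorem 3(b) applies. This covers any $Z$ with finitely many values. It also covers uniformly bounded conditional densities of $X$ supported on a common set of finite Lebesgue measure. In the Gaussian random-effects model $X=b+e$ with $Z=b$, we have $\rho_k^2=r^k$, where $r<1$ is the intra-cluster correlation. In that model, selection may depend on the cluster effects in any way consistent with I and B.

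The two thresholds are different. Let $Z$ be uniform on the circle and $X=Z+e$, where $e$ is independent of $Z$ with Fourier coefficients $(1+|k|)^{-\beta}$. Such a law exists for every $\beta>0$ by convexity [16, Chapter V], and $\rho_k\asymp k^{-\beta}$. For $\beta>1/2$, a design-effect bound preserves every Donsker class. For $\beta=1/2$, it preserves every class with finite bracketing integral but not every Donsker class. For $\beta<1/2$, it does not preserve all bracketing classes.

### 3.2. Comparison to higher-order conditions on the design

The theorems of Popov [14] and Han [5] allow any law of $(X,Z)$ and restrict the full joint law of the indicators. Theorem 3 restricts the law of $(X,Z)$ and uses only second moments of the indicators, so neither kind of result contains the other. Theorem 3 also allows $n/N\to0$ and dependent populations.

It reaches new designs even for an iid population with $\pi_i=1/2$. Let $N=2^r-1$ and $n=2^{r-1}$. Label the units by the nonzero vectors of $\mathbb F_2^r$, using any rule based on $\mathbf Z$. Put $\xi_i=i\cdot\zeta\bmod2$, with $\zeta$ uniform on $\mathbb F_2^r$. The indicators are pairwise independent, so I and B hold. Thus $S<\infty$ gives tightness for every Donsker class.

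The sample is empty with probability $1/(N+1)$, which violates Popov's subgaussian condition. With probability tending to one, a random half of the indicators determines the rest. Han's coefficient $v_N$ therefore tends to $1/2$, whereas his theorem requires $v_N=O_P(N^{-1/2})$.

### 3.3. Distribution functions

For small classes, Lemma 6 allows much slower decay of the $\rho_k$. Let $\mathcal F$ be the indicators of the orthants $(-\infty,t]$ in $\mathbb R^d$. Group the points $t$ by the integer parts of $d\,4^qF_l(t_l)$, where $F_1,\dots,F_d$ are the marginal distribution functions. These partitions are nested, and $m_q\le(d\,4^q+1)^d$. For $D_C$ we may take the indicator of a union of $d$ slabs, of total probability at most $4^{-q}$.

Under I and B, the weighted distribution function process is therefore asymptotically tight whenever

$$\rho_k=O(k^{-\beta})\quad\text{for some }\beta>\frac{d-1}{2d}.$$

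In one dimension any polynomial decay suffices. We do not claim that this exponent is sharp.

## 4. Summary

Assume bounded relative weights, conditionally independent survey variables and finite-dimensional Gaussian limits. A design-effect bound for the design variables then gives the bracketing central limit theorem exactly when $\sum_{k\le m}\rho_k^2=O(\log m)$. It preserves all countable Donsker classes exactly when $\sum_k\rho_k^2/\log(k+1)<\infty$. Both conditions fail when the survey variable includes a continuous design variable, and one must then restrict the class further or know more about the design than its second moments. We have not tried to weaken Assumption I, and our results concern superpopulation inference only.
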